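# How Conservative Is the Worst-Case Default Probability? Square-Root and Logarithmic Limits under Link Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahn, Chen and Kim bound the default probability of a group of banks in a partly observed Eisenberg–Noe network by choosing the worst network after the shock. The best valid bound fixes the network first. We study how far their bound can be improved under link information: the regulator knows who borrows from whom and each bank's total borrowing, and the floor on individual loans is negligible. We measure the gap by the factor by which shocks must be divided to bring their bound within twice the best one. For $n$ banks and arbitrary nonnegative shocks, the largest possible factor has order $\sqrt n$. For independent shocks it is $O(\log n)$, for every link structure and at every probability level. It can be $\Omega(\log n/\log\log n)$ even when no bank has more than two creditors, and this order is exact for tiered systems. When some loan amounts are known, the factor can be $\Omega(\sqrt n)$ even for independent shocks.

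*Key words*: Financial network; Link information; Worst-case default probability; Conservatism; Chaining

## 1. Introduction

The clearing model of Eisenberg and Noe (2001) needs all interbank liabilities as input, and regulators seldom have them. The literature has responded with bounds based on balance sheet totals (Glasserman and Young 2015), Bayesian reconstruction (Gandy and Veraart 2017) and sensitivity analysis (Feinstein et al. 2018). A separate line of work treats the network as known and takes the worst case over shocks (Calafiore et al. 2026).

Ahn, Chen and Kim (2024), henceforth ACK, handle general random shocks and many kinds of partial information. They count a shock as a default if some network consistent with the data makes a target bank fail. This network may change from shock to shock, whereas the true one does not. Their bound can therefore exceed the default probability of every consistent network. The largest of those probabilities is the best bound that the data support. ACK set it aside as intractable in their Remark 2 and examine the conservatism of their own bound numerically.

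We quantify this conservatism for link information, which ACK recommend collecting when the network is sparse. Their theorems on this case concern a fixed system and vanishing heavy-tailed shocks.[1] Our bounds hold for each system size and each shock size. Assuming that the floor on individual loans is negligible (Assumption 1), we obtain the following results.

1. **Arbitrary shocks.** Two consistent networks, chosen without knowing the shock distribution, account for all worst-case defaults once shocks are divided by $6\sqrt n$. The order $\sqrt n$ is optimal.
2. **Independent shocks.** Every valid bound is at least half of ACK's bound evaluated at shocks divided by $O(\log n)$. This allows any marginal distributions, any number of targets and arbitrarily rare defaults. For tiered systems, $O(\log n/\log\log n)$ suffices.
3. **Sparse systems.** There are tiered systems with independent shocks and at most two creditors per bank in which the best bound tends to zero. ACK's bound tends to one in these systems, even after shocks are divided by a multiple of $\log n/\log\log n$.
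4. **Known amounts.** The logarithmic guarantee fails if some loan amounts are known as well. The factor can then be $\Omega(\sqrt n)$ for independent shocks.

The closest mathematical work concerns universal set cover, in which elements are assigned to sets before demand is seen. Jia et al. (2005) bound the worst-case loss between $\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$. For independent demands, Grandoni et al. (2013) prove a logarithmic bound, with tight order $\log m/\log\log m$ when the number $m$ of sets is very large. This contrast guided our study, and our examples adapt set systems familiar from that literature.

Those results compare costs in a single layer of assignments. Here losses travel along directed paths of any length, shrink at rates that depend on the path, and are compared through tail probabilities. Work on universal Steiner trees does not cover this setting either. Busch et al. (2023) treat undirected graphs, and Adamczyk et al. (2017) compare with the best fixed solution rather than with hindsight. Our main new tool is an entropy bound for trees in arbitrary directed graphs (Lemma 4).

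Section 2 states the problem, and Section 3 describes default regions through forests. Section 4 gives the bounds and the examples. Section 5 draws consequences for capital, and Section 6 concludes. Proofs are in the supplement.

## 2. Problem Formulation

Vectors are written in bold. Inequalities, positive parts and the maximum $\vee$ are taken entrywise.

### 2.1. The Model and Link Information

There are $n\ge3$ banks and a nonempty set $\mathcal T$ of targets. Bank $j$ has net worth $w_j>0$ and owes a fraction $a_{jl}$ of its liabilities to bank $l$. Its financial connectivity is $\beta_j=\sum_l a_{jl}$. With bankruptcy cost multiplier $\eta\ge0$, put $g_j=(1+\eta)\beta_j$.

In ACK's model, a shock $\mathbf x\ge\mathbf 0$ causes payment shortfalls $(1+\eta)\mathbf f$, where
$$\mathbf f=\big(\mathbf x-\mathbf w+(1+\eta)\mathbf A^\top\mathbf f\big)^+. \tag{1}$$
This is their equation (EC.8). If all $g_j<1$, the right side is an $\ell_1$ contraction in $\mathbf f$, so (1) has a unique solution for every $\mathbf x\ge\mathbf 0$. Let $\mathsf D_{\mathbf A}$ be the set of shocks for which $f_i>0$ for some $i\in\mathcal T$.

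Link information consists of $\mathbf w$, $\boldsymbol\beta$ and the set $\mathcal C_j$ of creditors of each bank. As in ACK's equation (15), the uncertainty set with floor $\epsilon\ge0$ is
$$\mathcal A=\Big\{\mathbf A:\ \sum_l a_{jl}=\beta_j,\quad a_{jl}\ge\epsilon\ \ (l\in\mathcal C_j),\quad a_{jl}=0\ \ (l\notin\mathcal C_j)\Big\}.$$
This set does not constrain total interbank assets.

**Assumption 1.** *For every $j$, we have $g_j<1$ and $n|\mathcal C_j|\epsilon\le\beta_j$, and $\beta_j>0$ exactly when $\mathcal C_j\neq\emptyset$.*

Thus the floor accounts for at most a fraction $1/n$ of any bank's interbank debt.

We call the system *tiered* if there is a positive vector $\boldsymbol\pi$ with $\pi_j=g_j\pi_l$ for all $j\notin\mathcal T$ and $l\in\mathcal C_j$. This holds, for example, when the targets form the top tier, other banks borrow only from the next tier up, and connectivity is constant within each tier.

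### 2.2. The Conservatism Factor

For a random shock $\mathbf X\ge\mathbf 0$, let
$$p^*=\sup_{\mathbf A\in\mathcal A}\mathsf P(\mathbf X\in\mathsf D_{\mathbf A}),\qquad \bar p(\lambda)=\mathsf P\Big(\mathbf X/\lambda\in\bigcup_{\mathbf A\in\mathcal A}\mathsf D_{\mathbf A}\Big).$$
ACK's worst-case default probability is $\bar p(1)$. A bound is valid for all consistent networks exactly when it is at least $p^*$.

The *conservatism factor* is the infimum of those $\lambda\ge1$ for which
$$\bar p(\lambda)\le 2p^*. \tag{2}$$
When (2) holds, no valid method can report less than $\bar p(\lambda)/2$, whatever its running time. Dividing shocks by $\lambda$ has the same effect on default as multiplying every net worth by $\lambda$.

## 3. Default Regions and Forests

We begin with a homogeneous form of ACK's Lemma 1. Define
$$\mathsf Z_{\mathbf A}=\Big\{\boldsymbol\zeta\ge\mathbf 0:\ \zeta_j\le(1+\eta)\sum_l a_{jl}\zeta_l\ \ (j\notin\mathcal T)\Big\},$$
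$$R_{\mathbf A}(\mathbf x)=\max\{\boldsymbol\zeta^\top\mathbf x:\ \boldsymbol\zeta\in\mathsf Z_{\mathbf A},\ \boldsymbol\zeta^\top\mathbf w\le1\}.$$

**Lemma 1.** *If $\mathbf A\ge0$ has row sums below $1/(1+\eta)$, then $\mathbf x\in\mathsf D_{\mathbf A}$ if and only if $R_{\mathbf A}(\mathbf x)>1$.*

A bank with no directed path to $\mathcal T$ has $\zeta_j=0$ throughout $\mathsf Z_{\mathbf A}$, because its creditors are of the same kind and all $g_j<1$. We drop these banks from the index set and from the sets $\mathcal C_j$. The proofs use only that at most $n$ banks remain. Let
$$\mathsf Z=\big\{\boldsymbol\zeta\ge\mathbf 0:\ \zeta_j\le g_j\max_{l\in\mathcal C_j}\zeta_l\ \ (j\notin\mathcal T)\big\},\qquad \mathsf B=\{\boldsymbol\zeta\in\mathsf Z:\ \boldsymbol\zeta^\top\mathbf w\le1\},$$
and let $R(\mathbf x)=\max_{\boldsymbol\zeta\in\mathsf B}\boldsymbol\zeta^\top\mathbf x$. The set $\mathsf Z$ is closed under positive scaling and under $\vee$. Also, $R_{\mathbf A}\le R$ for all $\mathbf A\in\mathcal A$.

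A *forest* $\sigma$ selects a creditor $\sigma(j)\in\mathcal C_j$ for each $j\notin\mathcal T$ without forming a cycle. It represents the network in which $j$ owes all its interbank debt to $\sigma(j)$ and the targets owe none. We write $\mathsf Z_\sigma$ and $R_\sigma$ for this network.

Let $q_j$ be the least shock to bank $j$ alone that exhausts a target's net worth along some path. It satisfies the shortest-path recursion
$$q_i=w_i\quad(i\in\mathcal T),\qquad q_j=w_j+\min_{l\in\mathcal C_j}q_l/g_j\quad(j\notin\mathcal T).$$
Put $v_j=1/q_j$. Then $\mathbf v\in\mathsf Z$ and $v_jw_j\le1$.

**Lemma 2.** *Under Assumption 1, the following hold.*

(a) *$\mathsf Z=\bigcup_\sigma\mathsf Z_\sigma$.*

(b) *For each forest $\sigma$ there is $\mathbf A\in\mathcal A$ with $R_{\mathbf A}\ge R_\sigma/e$.*

(c) *$\zeta_jq_j\le\boldsymbol\zeta^\top\mathbf w$ for all $\boldsymbol\zeta\in\mathsf Z$ and all $j$.*

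(d) *Some forest $\sigma_1$ satisfies $R_{\sigma_1}(\mathbf x)\ge\max_j x_j/q_j$ for all $\mathbf x\ge\mathbf 0$.*

Part (d) deals with single large shocks. To collect many smaller ones, we fix a positive vector $\boldsymbol\xi\in\mathsf Z$, called a *backbone*. Let $\theta_j$ be the least shock to $j$ that can arrive along a path at some bank $l$ with size at least $1/\xi_l$. Then
$$\theta_i=1/\xi_i\quad(i\in\mathcal T),\qquad \theta_j=\min\Big\{1/\xi_j,\ w_j+\min_{l\in\mathcal C_j}\theta_l/g_j\Big\}\quad(j\notin\mathcal T). \tag{3}$$

**Lemma 3.** *For every backbone $\boldsymbol\xi$ there is a forest $\sigma$ such that $R_\sigma(\mathbf x)\le1$ implies*
$$\sum_j(x_j/\theta_j-1)^+\le\boldsymbol\xi^\top\mathbf w.$$

## 4. Limits on Improving the Worst-Case Probability

### 4.1. Main Results

A suitable backbone dominates any $\boldsymbol\zeta\in\mathsf B$, up to a constant, outside about $\sqrt n$ coordinates. Lemma 2(d) handles the remaining coordinates.

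**Theorem 1.** *Under Assumption 1, there are $\mathbf A_0,\mathbf A_1\in\mathcal A$ such that, for all $\mathbf x\ge\mathbf 0$,*
$$\frac{\mathbf x}{6\sqrt n}\in\bigcup_{\mathbf A\in\mathcal A}\mathsf D_{\mathbf A}\quad\Longrightarrow\quad \mathbf x\in\mathsf D_{\mathbf A_0}\cup\mathsf D_{\mathbf A_1}.$$
*In particular, $\bar p(6\sqrt n)\le2p^*$ for every shock distribution.*

Independence reduces the factor to a logarithm.

**Theorem 2.** *There is an absolute constant $C$ such that, under Assumption 1 and for all independent nonnegative $X_1,\dots,X_n$,*
$$\bar p(C\ln n)\le2p^*.$$
*If the system is tiered, then $\bar p(C\ln n/\ln\ln n)\le2p^*$.*

The proof sorts shocks into about $\log n$ classes by their contribution to $\boldsymbol\zeta^\top\mathbf X$. In each class, the gain from hindsight is limited by the information that the worst forest carries about $\mathbf X$. A large shock can survive a long detour, so for such shocks it is enough to locate the forest roughly, by a few landmarks.

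Describing the landmarks separately for each class would give a bound of order $\log^2n$. The next lemma shows that all classes together cost only one logarithm. Here $I$ denotes mutual information in nats.

**Lemma 4.** *Let $\Gamma$ be a directed graph with $M$ vertices. Let $G$ be a random subtree with at most $K$ vertices, directed toward a fixed root $o$. From $G$ and independent randomness one can generate vertex sets $H_0,H_1,\dots$ with the following properties.*

(a) *In $\Gamma$, every vertex of $G$ reaches $H_s$ within $3\cdot2^s$ steps, and every vertex of $H_s$ reaches $G$ within $2^s$ steps.*

(b) *$\sum_{s\ge0}2^sI(G;H_s)\le14K\ln(M+1)$.*

Combining chaining with mutual information is an idea of Asadi et al. (2018). Our proof also borrows the telescoping of volume ratios from Fakcharoenphol et al. (2004), and the use of the vertices lying between two points of a directed path from Fineman (2018).

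### 4.2. Examples That Attain the Limits

All our examples have one target, which lends to a layer of *hubs*. Each hub lends to a set of $k$ *sources*, directly or through relay banks. In hindsight, the shocked sources can send all their losses to one hub and overwhelm it. A network fixed in advance usually spreads these losses over hubs that absorb them.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Fix $\eta\ge0$ and $0<\beta<1/(1+\eta)$. For all large $n$, there are tiered systems of each kind below, with one target, connectivity $\beta$ at every other bank, and any floor allowed by Assumption 1.*

(a) *For any fixed $\delta\in(0,1/3]$, a system with dependent shocks in which $p^*\le\delta$ and $\bar p(c\delta\sqrt n)=1$.*

(b) *A system with independent shocks and $|\mathcal C_j|\le2$ for all $j$, in which $p^*\to0$ and $\bar p(c\ln n/\ln\ln n)\to1$ as $n\to\infty$.*

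(c) *A system with independent shocks in which some rows of $\mathbf A$ are also known and, for the resulting uncertainty set, $p^*\le1/3$ and $\bar p(c\sqrt n)\ge0.95$.*

Together, the three theorems give the following orders for the largest conservatism factor under Assumption 1.

| Shocks | Systems | Lower bound | Upper bound |
|---|---|---|---|
| Arbitrary | All, or tiered | $\sqrt n$ | $\sqrt n$ |
| Independent | Tiered | $\log n/\log\log n$ | $\log n/\log\log n$ |
| Independent | All | $\log n/\log\log n$ | $\log n$ |

**Remark 1.** The uncertainty set in (c) has ACK's general form (8), so Theorem 2 does not extend to that class. Each known row in (c) is an equal split among $k$ creditors. A positive floor forces the same split if these banks are given connectivity $k\epsilon$, and the proof is unchanged. Hence Theorem 2 needs some restriction on the floor.

## 5. Consequences for Risk Capital

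Suppose that the regulator multiplies every bank's net worth by a common number. For $\alpha\in(0,1)$, let $\bar\rho(\alpha)$ be the infimum of the multipliers that bring ACK's bound down to $1-\alpha$. Define $\rho^*(\alpha)$ in the same way from $p^*$. Applying Theorem 1 or 2 to $\mathbf X/\rho$ gives
$$\rho^*(\alpha)\le\bar\rho(\alpha)\le\lambda_n\,\rho^*\big((1+\alpha)/2\big),$$
where $\lambda_n$ is the factor in the theorem used.

No such comparison holds for ACK's program (18), which gives capital to the targets only. In Theorem 3(b), for fixed $\alpha$ and large $n$, every consistent network meets the solvency requirement without extra capital. The program still asks for a positive amount.

## 6. Conclusion

Under link information with a negligible floor, the room for improving ACK's bound depends on the dependence among shocks. The largest conservatism factor has order $\sqrt n$ in general and is at most logarithmic under independence. Sparsity alone does not keep it bounded.

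For independent shocks in systems that are not tiered, our bounds differ by a factor $\log\log n$, and we have not closed this gap. The proof of Theorem 2 gives $C=2\times10^4$, so it describes growth in $n$ and is not a numerical guarantee for small systems. We also make no claim that the networks in Theorems 1 and 2 can be found efficiently.

## Endnotes

1. We do not use ACK's Theorems 2 and 3. Their rates need a further condition, because shocks are capped by external assets. Suppose there are two banks and bank 2 owes the target, bank 1, less than $w_1$. Bank 1 then fails only if its own shock exceeds a fixed positive amount. Its own tail therefore sets the rate, even if bank 2 has a heavier tail.

## Supplement EC.1: Proofs

### EC.1.1. Proof of Lemma 1

Put $\mathbf M=(1+\eta)\mathbf A$. By (1), $\mathbf x-\mathbf w\le\mathbf f-\mathbf M^\top\mathbf f$. If $\mathbf f$ vanishes on $\mathcal T$, then every $\boldsymbol\zeta\in\mathsf Z_{\mathbf A}$ satisfies
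$$\boldsymbol\zeta^\top(\mathbf x-\mathbf w)\le\mathbf f^\top(\boldsymbol\zeta-\mathbf M\boldsymbol\zeta)\le0.$$

Conversely, suppose $f_i>0$ for a target $i$, and let $\mathcal I=\{j:f_j>0\}$. Set $\boldsymbol\zeta_{\mathcal I}=(\mathbf I-\mathbf M_{\mathcal I})^{-1}\mathbf e^i\ge\mathbf 0$ and $\zeta_j=0$ elsewhere. Here $\mathbf M_{\mathcal I}$ is the principal submatrix and $\mathbf e^i$ is a unit vector. Then $\boldsymbol\zeta\in\mathsf Z_{\mathbf A}$. Since $(\mathbf x-\mathbf w)_{\mathcal I}=(\mathbf I-\mathbf M_{\mathcal I})^\top\mathbf f_{\mathcal I}$, we get $\boldsymbol\zeta^\top(\mathbf x-\mathbf w)=f_i>0$. □

### EC.1.2. Proof of Lemma 2

Call $(j_0,z_0),\dots,(j_\ell,z_\ell)$ a *chain* if all $z_a>0$ and, for $a<\ell$,
$$j_a\notin\mathcal T,\qquad j_{a+1}\in\mathcal C_{j_a},\qquad z_a\le g_{j_a}z_{a+1}.$$
Let $\boldsymbol\theta$ be either $\mathbf q$ or the vector in (3). Then $z_a\theta_{j_a}\le z_aw_{j_a}+z_{a+1}\theta_{j_{a+1}}$, so
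$$z_0\theta_{j_0}\le\sum_{a<\ell}z_aw_{j_a}+z_\ell\theta_{j_\ell}. \tag{EC.1}$$
Let $\sigma_1(j)$ minimize $q_l$ over $\mathcal C_j$. This is a forest, because $\mathbf q$ strictly decreases along it.

(a) Clearly $\mathsf Z_\sigma\subset\mathsf Z$. Given $\boldsymbol\zeta\in\mathsf Z$, let $\sigma(j)$ maximize $\zeta_l$ over $\mathcal C_j$ when $\zeta_j>0$, and let $\sigma(j)=\sigma_1(j)$ otherwise. Once a route enters the support of $\boldsymbol\zeta$, the entries along it strictly increase. So $\sigma$ is a forest and $\boldsymbol\zeta\in\mathsf Z_\sigma$.

(b) In row $j$, give $\epsilon$ to every original creditor other than $\sigma(j)$. Give the remainder, which is at least $(1-1/n)\beta_j$, to $\sigma(j)$. Split the rows of targets and dropped banks equally. Let $d_j\le n-1$ be the depth of $j$ in $\sigma$. If $\boldsymbol\zeta\in\mathsf Z_\sigma$, the vector with entries $(1-1/n)^{d_j}\zeta_j$ belongs to $\mathsf Z_{\mathbf A}$ and lies between $\boldsymbol\zeta/e$ and $\boldsymbol\zeta$.

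(c) If $\zeta_j>0$, apply (EC.1) with $\mathbf q$ to the route from $j$ to a target constructed in (a), with $z_a=\zeta_{j_a}$.

(d) Along the $\sigma_1$-route $j=j_0,\dots,j_\ell\in\mathcal T$, put $\zeta_{j_0}=1/q_j$ and $\zeta_{j_{a+1}}=\zeta_{j_a}/g_{j_a}$. Put zero elsewhere. Then $\boldsymbol\zeta\in\mathsf Z_{\sigma_1}$. Inequality (EC.1) for $\mathbf q$ is an equality along this route, so $\boldsymbol\zeta^\top\mathbf w=1$. □

### EC.1.3. Proof of Lemma 3

Let $\sigma(j)$ minimize $\theta_l$ over $\mathcal C_j$. Since $\boldsymbol\xi\in\mathsf Z$ and $\theta_l\le1/\xi_l$, both terms of the minimum in (3) are at least $\theta_{\sigma(j)}/g_j$. Thus $\theta_j\ge\theta_{\sigma(j)}/g_j$, and $\sigma$ is a forest.

Suppose $R_\sigma(\mathbf x)\le1$, and let $\mathbf f$ solve (1) for this forest. By Lemma 1, it vanishes on $\mathcal T$. Write
$$F_j=x_j+\sum_{l:\sigma(l)=j}g_lf_l,$$
so that $f_j=(F_j-w_j)^+$. Put $u_j=F_j/\theta_j$. Put $u_j'=g_jf_j/\theta_{\sigma(j)}$ for $j\notin\mathcal T$, and $u'_j=0$ on $\mathcal T$.

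With $\chi(u)=(u-1)^+$, we have $\chi(u_j)\le\chi(u_j')+\xi_jw_j$. To see this, consider two cases.

- If $\theta_j=1/\xi_j$, then $u_j'\ge f_j/\theta_j\ge u_j-\xi_jw_j$.
- Otherwise $u_j'=(F_j-w_j)^+/(\theta_j-w_j)$, which is at least $u_j$ whenever $u_j\ge1$.

Now $u_j=x_j/\theta_j+\sum_{l:\sigma(l)=j}u'_l$, and $\chi$ is superadditive on $[0,\infty)$. Hence
$$\chi(x_j/\theta_j)+\sum_{l:\sigma(l)=j}\chi(u_l')\le\chi(u_j')+\xi_jw_j.$$
Summing over $j$ cancels the terms in $u'$. □

### EC.1.4. Proof of Theorem 1

Let $\boldsymbol\xi$ maximize
$$\sum_j\ln\xi_j-\sqrt n\,\boldsymbol\xi^\top\mathbf w$$
over the positive vectors of $\mathsf Z$. A maximizer exists because $\mathbf v\in\mathsf Z$, the set $\mathsf Z$ is closed, and the objective has compact superlevel sets in the open orthant.

Optimality under scaling gives $\boldsymbol\xi^\top\mathbf w\le\sqrt n$. For $\boldsymbol\zeta\in\mathsf B$, comparison with $\boldsymbol\xi\vee\boldsymbol\zeta$ gives
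$$\sum_{j:\zeta_j>\xi_j}\Big(1-\frac{\xi_j}{\zeta_j}\Big)\le\sum_{j:\zeta_j>\xi_j}\ln\frac{\zeta_j}{\xi_j}\le\sqrt n.$$
Choose a forest $\sigma_0$ with $\boldsymbol\xi\in\mathsf Z_{\sigma_0}$. By Lemma 2(c) and (d), $\zeta_jx_j\le R_{\sigma_1}(\mathbf x)$. Therefore
$$\boldsymbol\zeta^\top\mathbf x\le\boldsymbol\xi^\top\mathbf x+\sum_{j:\zeta_j>\xi_j}\Big(1-\frac{\xi_j}{\zeta_j}\Big)\zeta_jx_j\le\sqrt n\,\big(R_{\sigma_0}(\mathbf x)+R_{\sigma_1}(\mathbf x)\big).$$
Lemma 2(b) gives $\mathbf A_0,\mathbf A_1\in\mathcal A$ with $R\le2e\sqrt n\max\{R_{\mathbf A_0},R_{\mathbf A_1}\}$. Since $2e<6$, Lemma 1 completes the proof. □

### EC.1.5. Proof of Lemma 4

Let $d$ denote directed distance in $\Gamma$, and let $S$ be the least integer with $2^S>K$. For $s\ge S$, take $H_s=\{o\}$.

**Step 1: Construction.** We use the standard long-path decomposition. Each non-leaf vertex of $G$ selects a child of greatest height, with a fixed rule for ties. The selected arcs partition the vertices into paths that start at leaves. Call a path *$s$-long* if it has at least $2^s$ vertices. Every vertex of height at least $2^s-1$ lies on an $s$-long path. So every vertex of $G$ reaches either $o$ or an $s$-long path within $2^s$ steps.

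Write a path as $\phi(0),\dots,\phi(\ell-1)$, starting at its leaf. Extend it by $\phi(u)=\phi(0)$ for $u<0$ and $\phi(u)=\phi(\ell-1)$ for $u\ge\ell$. Then $d(\phi(u),\phi(u'))\le u'-u$ whenever $u\le u'$. Define
$$\mathsf L_\phi(u,r)=\{y:\ d(\phi(u-r),y)\le r,\ \ d(y,\phi(u+r))\le r\}.$$
This set contains $\phi(u)$ and increases with $r$.

Draw $\omega$ uniformly from $\{0,\dots,2^S-1\}$, independently of $G$, and put $\Omega_s=\omega+2^s\mathbb Z$. For each $s<S$, each $s$-long path $\phi$ and each $u\in\Omega_s\cap[0,\ell-1]$, independently draw $V_s(\phi,u)$ uniformly from $\mathsf L_\phi(u,2^s)$. Let $H_s$ consist of these points, the last vertices of the $s$-long paths, and $o$.

**Step 2: Proof of (a).** Put $r=2^s$. Every point of $H_s$ reaches $G$ within $r$ steps, by construction.

Consider a vertex $\phi(u_0)$ of an $s$-long path, and let $u$ be the first point of $\Omega_s$ with $u\ge u_0+r$. If $u\le\ell-1$, then $\phi(u_0)$ reaches $V_s(\phi,u)$ through $\phi(u-r)$ within $u-u_0<2r$ steps. Otherwise it reaches the last vertex of the path within $2r$ steps. Together with Step 1, this proves (a).

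**Step 3: Endpoints.** Let $\Sigma_s$ list the first vertex, last vertex and length of each of the $k_s$ paths that are $s$-long. It has a prefix code of length $3k_s+1$ over $M+1$ symbols. Its entropy therefore satisfies $\mathrm{Ent}(\Sigma_s)\le(3\mathsf Ek_s+1)\ln(M+1)$. Since $\sum_s2^sk_s\le2K$ and $\sum_{s<S}2^s\le2K$,
$$\sum_{s<S}2^s\,\mathrm{Ent}(\Sigma_s)\le8K\ln(M+1). \tag{EC.2}$$

**Step 4: Coarse points confine fine points.** Fix $s\le m<S$, put $r=2^m$, and consider a point $V_m(\phi,u)$. Let $u^-$ be whichever of $u-3r$ and $u-4r$ lies in $\Omega_{m+1}$. Choose $u^+$ likewise from $u+3r$ and $u+4r$.

If $u^\pm\in[0,\ell-1]$, the path is $(m+1)$-long, and we set $y^\pm=V_{m+1}(\phi,u^\pm)$. Otherwise we set $y^\pm=\phi(u^\pm)$, which is an endpoint of the path. In both cases $y^\pm\in\mathsf L_\phi(u^\pm,2r)$. Identify each path by its first vertex. Then the set
$$\mathsf J=\{y:\ d(y^-,y)\le u-u^-,\ \ d(y,y^+)\le u^+-u\}$$
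is determined by $\omega$, $\Sigma_s$ and the array $V_{m+1}$. We claim that
$$\mathsf L_\phi(u,r)\subset\mathsf J\subset\mathsf L_\phi(u,8r). \tag{EC.3}$$

If $y\in\mathsf L_\phi(u,r)$, the route $y^-\to\phi(u^-+2r)\to\phi(u-r)\to y$ has length at most
$$2r+(u-u^--3r)+r=u-u^-.$$
If $y\in\mathsf J$, the route $\phi(u-8r)\to\phi(u^--2r)\to y^-\to y$ has length at most
$$(u^--u+6r)+2r+(u-u^-)=8r.$$
The conditions on the forward side are symmetric. This proves (EC.3).

**Step 5: Proof of (b).** Condition on $\omega,\Sigma_s,V_{m+1},\dots,V_{S-1}$. The index set of the array $V_m$ is then known, and each entry lies in its known set $\mathsf J$. If we also condition on $G$, the entries are independent and uniform on the sets $\mathsf L_\phi(u,2^m)$. By (EC.3), the conditional mutual information between $G$ and $V_m$ is at most
$$\Delta_m=\mathsf E\sum_{\phi}\ \sum_{u\in\Omega_m\cap[0,\ell-1]}\ln\frac{|\mathsf L_\phi(u,2^{m+3})|}{|\mathsf L_\phi(u,2^m)|}.$$
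We may sum over all paths here, since every term is nonnegative. The chain rule gives
$$I(G;H_s)\le\mathrm{Ent}(\Sigma_s)+\sum_{m=s}^{S-1}\Delta_m.$$

Given $G$, each position $u$ belongs to $\Omega_m$ with probability $2^{-m}$. For a fixed position, the logarithms telescope over $m$ to at most $3\ln M$. There are at most $K$ positions, so $\sum_m2^m\Delta_m\le3K\ln M$. It follows that $\sum_s2^s\sum_{m\ge s}\Delta_m\le6K\ln M$. Adding (EC.2) proves (b). □

### EC.1.6. Proof of Theorem 2

We use two standard facts. First, if $U_j\in[0,1]$ are independent, then
$$\mathsf P\Big(\sum_jU_j\le a\Big)\ge\tfrac12\quad\Longrightarrow\quad\sum_j\mathsf EU_j\le2(a+1). \tag{EC.4}$$
This follows from $e^{-a}/2\le\prod_j\mathsf Ee^{-U_j}\le\exp(-\sum_j\mathsf EU_j/2)$. Second, for probability measures $\nu,\nu_0$ and bounded $F$, the variational inequality for relative entropy states that
$$\mathsf E_\nu F\le D(\nu\|\nu_0)+\ln\mathsf E_{\nu_0}e^F \tag{EC.5}$$
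(Boucheron et al. 2013, Chapter 4).

We may assume $p^*<1/2$. Fix $p\in(p^*,1/2]$ and put $Y_j=\min\{X_j/e,q_j\}$. By Lemma 2(b) and (d), $\mathsf P(\mathbf Y\ne\mathbf X/e)\le p$, and
$$\mathsf P(R_\sigma(\mathbf Y)>1)\le p\quad\text{for every forest }\sigma. \tag{EC.6}$$
By Lemma 2(c), $\zeta_jY_j\le\zeta_jq_j\le1$ for all $\boldsymbol\zeta\in\mathsf B$.

**Step 1: The largest terms.** Let $k=\lfloor\ln(1/p)/(3\ln n)\rfloor$ and $\tau=\min\{1,7/(k+1)\}$. Then
$$\tau\ln(1/p)\le21\ln n. \tag{EC.7}$$
Consider the vectors $\mathbf y$ that have at most $k$ nonzero entries, have $y_j\in\{0,q_j/n,\dots,q_j\}$ for all $j$, and satisfy $R(\mathbf y)>5$. There are at most $(n^2+1)^k\le1/p$ of them.

For each, choose $\boldsymbol\zeta\in\mathsf B$ with $\boldsymbol\zeta^\top\mathbf y>5$. Its terms $\zeta_jy_j$ are at most 1, so they can be split into three disjoint groups, each with sum above 1. By Lemma 2(a) and (EC.6), $\mathbf Y$ dominates $\mathbf y$ on any one group with probability at most $p$. Independence gives $\mathsf P(\mathbf Y\ge\mathbf y)\le p^3$.

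So, outside an event of probability at most $p^2$, the vector $\mathbf Y$ dominates no such $\mathbf y$. Rounding each $Y_j$ down to a multiple of $q_j/n$ reduces $\boldsymbol\zeta^\top\mathbf Y$ by at most 1. Hence, for every $\boldsymbol\zeta\in\mathsf B$, the $k$ largest terms $\zeta_jY_j$ sum to at most 6, and every other term is at most $\tau$. We conclude that
$$\mathsf P\big(R(\mathbf Y)>6+W\big)\le p^2,\qquad\text{where } W=\max_{\boldsymbol\zeta\in\mathsf B}\sum_j\min\{\zeta_jY_j,\tau\}. \tag{EC.8}$$

**Step 2: An unweighted graph.** A *state* is a pair $(j,z)$, where $z\in[v_j/(2n),v_j]$ is an integer power of $2^{1/n}$. Build $\Gamma$ as follows.

- Represent each state by a directed path with $\lceil nzw_j\rceil\le n$ vertices.
- Join the last vertex of $(j,z)$ to the first vertex of $(l,z')$ if $j\notin\mathcal T$, $l\in\mathcal C_j$ and $z\le g_jz'$.
- Join the last vertex of each target state to a root $o$.

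Then $M+1\le2+n^2(n\log_2(2n)+1)\le n^5$.

Given $\boldsymbol\zeta\in\mathsf B$, put $\tilde{\boldsymbol\zeta}=\boldsymbol\zeta\vee(\mathbf v/n)$. This vector lies in some $\mathsf Z_\sigma$. It satisfies $\mathbf v/n\le\tilde{\boldsymbol\zeta}\le\mathbf v$ and $\tilde{\boldsymbol\zeta}^\top\mathbf w\le2$.

Define $\hat{\boldsymbol\zeta}$ from the targets outward, rounding down to powers of $2^{1/n}$. At a target we round $\tilde\zeta_j$, and elsewhere we round $\min\{\tilde\zeta_j,g_j\hat\zeta_{\sigma(j)}\}$. A route involves at most $n$ roundings, so $\tilde{\boldsymbol\zeta}/2\le\hat{\boldsymbol\zeta}\le\tilde{\boldsymbol\zeta}$. Also $\hat{\boldsymbol\zeta}\in\mathsf Z_\sigma$. The states $(j,\hat\zeta_j)$, joined according to $\sigma$, form with $o$ a tree $G$ of at most $3n+1\le4n$ vertices.

Only finitely many pairs $(\hat{\boldsymbol\zeta},G)$ arise. We can therefore select one as a measurable function of $\mathbf Y$ so that
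$$W\le2\sum_j\min\{\hat\zeta_jY_j,\tau\}.$$

**Step 3: The gain from hindsight.** Let $\mathcal E$ be an event determined by $\mathbf Y$ with $\mathsf P(\mathcal E)>p^2$, and let $\mathsf Q=\mathsf P(\,\cdot\mid\mathcal E)$. Apply Lemma 4 to $G$ under $\mathsf Q$.

Put $t_s=2^s/n$. Below, $s$ ranges over the nonnegative integers with $10t_s\le\tau$. There are at most $\log_2n$ of them, and $\sum_st_s\le\tau/5$.

For a vertex set $H$, let $h_j^s(H)$ be the largest $z$ such that the first vertex of $(j,z)$ reaches $H$ within $3\cdot2^s$ steps, or zero if there is none. Define
$$N_s(\mathbf y,H)=\#\{j:\ h_j^s(H)\,y_j\ge10t_s\},\qquad\mu_s(H)=\mathsf E_{\mathsf P}N_s(\mathbf Y,H),$$
where $H$ is held fixed in the expectation.

Lemma 4(a) gives $h_j^s(H_s)\ge\hat\zeta_j$. For $a\ge0$, we also have $\min\{a,\tau\}\le10/n+10\sum_st_s\mathbf 1\{a\ge10t_s\}$. Therefore
$$W\le20+20\sum_st_sN_s(\mathbf Y,H_s).$$

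For fixed $H$ and $\kappa>0$, independence gives
$$\mathsf E_{\mathsf P}\exp\{\kappa N_s(\mathbf Y,H)-e^\kappa\mu_s(H)\}\le1.$$
Apply (EC.5) with $\nu$ the $\mathsf Q$-law of $(\mathbf Y,H_s)$, and $\nu_0$ the product of the $\mathsf P$-law of $\mathbf Y$ and the $\mathsf Q$-law of $H_s$. The relative entropy equals $I_{\mathsf Q}(\mathbf Y;H_s)+\ln(1/\mathsf P(\mathcal E))$. Since $H_s$ depends on $\mathbf Y$ only through $G$,
$$\kappa\,\mathsf E_{\mathsf Q}N_s(\mathbf Y,H_s)\le e^\kappa\,\mathsf E_{\mathsf Q}\mu_s(H_s)+I_{\mathsf Q}(G;H_s)+2\ln(1/p).$$

Lemma 4(b) gives $\sum_st_sI_{\mathsf Q}(G;H_s)\le280\ln n$, and (EC.7) gives $2\ln(1/p)\sum_st_s\le9\ln n$. So, if $\sum_st_s\mu_s(H_s)\le\bar\mu$ in every realization, then
$$\mathsf E_{\mathsf Q}W\le W_0:=20+\frac{20\,(e^\kappa\bar\mu+289\ln n)}{\kappa}. \tag{EC.9}$$

**Step 4: In general, $\bar\mu=5\log_2n$ suffices.** Fix a realization of $\hat{\boldsymbol\zeta}$, $G$ and the sets $H_s$. In this step and the next, $\mathbf Y$ denotes a fresh copy with law $\mathsf P$.

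Write $h=h_j^s(H_s)$. Bank $j$ can contribute to $N_s$ only if $hq_j\ge10t_s$, which we now assume. By Lemma 4(a), the first vertex of $(j,h)$ reaches $G$ within $4\cdot2^s$ steps. Stop the walk when it first meets $G$. It stops either at $o$ or at the first vertex of a state of $G$. Crossing a state $(l,z)$ takes at least $nzw_l$ steps.

If the walk stopped at $o$, then (EC.1) would give $hq_j\le4t_s$, a contradiction. Hence there is a chain with
$$(j_0,z_0)=(j,h),\qquad z_\ell=\hat\zeta_{j_\ell},\qquad\sum_{a<\ell}z_aw_{j_a}\le4t_s. \tag{EC.10}$$

Take the backbone $\boldsymbol\xi=\hat{\boldsymbol\zeta}/t_s$. By (EC.1) and (EC.10), $h\theta_j\le5t_s$. Every bank counted in $N_s$ thus has $Y_j\ge2\theta_j$. By Lemma 3 and (EC.6), $N_s\le2/t_s$ with probability at least $1/2$. Now (EC.4) gives $t_s\mu_s(H_s)\le4+2t_s\le5$. Summing over $s$ proves the claim.

**Step 5: For tiered systems, $\bar\mu=3$ suffices.** For $r>0$, let
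$$\mathcal U_r=\{j:\hat\zeta_j>r\pi_j\},\qquad b_r=\sum_{j\in\mathcal U_r}\pi_jw_j.$$
Then $\int_0^\infty b_r\,dr\le2$, and every non-target in $\mathcal U_r$ has a creditor in $\mathcal U_r$. Let $d_r(j)$ be the least value of $\sum_{a<\ell}\pi_{j_a}w_{j_a}$ over paths from $j$ to $\mathcal U_r$ that use no link out of a target. It is infinite if there is no such path.

Suppose $\mathcal U_r\ne\emptyset$. Choose $\sigma$ to stay within $\mathcal U_r$ and, outside it, to follow shortest paths to $\mathcal U_r$ where they exist. Any such choice is a forest, since $\boldsymbol\pi$ increases along links.

Let $J$ be any set of banks with finite $d_r$. The restriction of $\boldsymbol\pi$ to $\mathcal U_r$ and the routes from $J$ is a vector $\boldsymbol\zeta\in\mathsf Z_\sigma$ with
$$\boldsymbol\zeta^\top\mathbf w\le b_r+\sum_{j\in J}d_r(j).$$
Taking $J=\{j\}$ and using Lemma 2(c) shows that $(\pi_jY_j-d_r(j))^+\le b_r$. Taking $J=\{j:\pi_jY_j>d_r(j)\}$ shows that the sum of these terms is at most $b_r$ whenever $R_\sigma(\mathbf Y)\le1$. By (EC.4) and (EC.6),
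$$\mathsf E\sum_j(\pi_jY_j-d_r(j))^+\le4b_r.$$
This also holds when $\mathcal U_r$ is empty. With $\psi_j=\int_0^\infty(\pi_jY_j-d_r(j))^+dr$, we obtain $\mathsf E\sum_j\psi_j\le8$.

Along the chain (EC.10), the ratio $z_a/\pi_{j_a}$ is nondecreasing. So for $r<h/\pi_j$, the chain ends in $\mathcal U_r$ and $d_r(j)\le4t_s\pi_j/h$. If $j$ is counted in $N_s$, it follows that
$$\psi_j\ge hY_j-4t_s\ge6t_s.$$
The numbers $t_s$ at which $j$ is counted therefore sum to at most $\psi_j/3$. Hence $\sum_st_s\mu_s(H_s)\le8/3$.

**Step 6: Conclusion.** Take $\kappa=1$ in general and $\kappa=\ln\ln n$ for tiered systems. Then $W_0$ is $O(\ln n)$ or $O(\ln n/\ln\ln n)$, respectively, and does not depend on $p$.

We must have $\mathsf P(W>W_0)\le p^2$, since otherwise $\mathcal E=\{W>W_0\}$ would contradict (EC.9). Together with (EC.8), this gives
$$\mathsf P\big(R(\mathbf X)>e(6+W_0)\big)\le p+2p^2\le2p.$$
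Let $p\downarrow p^*$, and use Lemma 1 and $R_{\mathbf A}\le R$. □

### EC.1.7. Proof of Theorem 3

**Step 1: The common construction.** Take a family of $k$-element sets that covers the sources, and identify each set $h$ with a hub. Every hub borrows only from the target. Every source is joined to each hub that contains it by one path with $L$ relays. The paths from a source form a tree, and different sources share no relays.

Put $g=(1+\eta)\beta$, and let $\pi_j$ be $g$ raised to the distance from $j$ to the target. Set $\pi_jw_j=1$ for the target and the hubs, and $\pi_jw_j=1/(k(L+1))$ for sources and relays. Let $X_j=\delta/\pi_j$ on a random set $\mathcal R$ of sources, and $X_j=0$ elsewhere. To reach exactly $n$ banks, add unshocked banks that borrow only from the target.

These data come from balance sheets that satisfy ACK's assumptions. Working upward through the tiers, choose total liabilities $\bar p_l$ so that
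$$\frac{\bar p_l}{1+\eta}\ge\max X_l+\sum_{j:l\in\mathcal C_j}\bar p_j.$$
For every $\mathbf A\in\mathcal A$, the external assets $w_l+\bar p_l-\sum_ja_{jl}\bar p_j$ are then at least $w_l+X_l+\eta\bar p_l/(1+\eta)$, as their model requires.

Suppose $\mathcal R\supset h$. Restrict $\boldsymbol\pi$ to the target, the hub $h$ and the $k$ paths leading to it. The resulting $\boldsymbol\zeta\in\mathsf Z$ has $\boldsymbol\zeta^\top\mathbf w=3$ and $\boldsymbol\zeta^\top\mathbf X=\delta k$. Since $3e<9$, Lemmas 1 and 2 give
$$\bar p(\delta k/9)\ge\mathsf P(\mathcal R\text{ contains some }h). \tag{EC.11}$$

Now fix $\mathbf A\in\mathcal A$. Let $\alpha_{jh}$ be the product of the shares $a_{ll'}/\beta$ along the path from source $j$ to hub $h$, or zero if $j\notin h$. Then $\sum_h\alpha_{jh}=1$. Every $\boldsymbol\zeta\in\mathsf Z_{\mathbf A}$ satisfies $\zeta_j/\pi_j\le\sum_h\alpha_{jh}\zeta_hw_h$ at each source $j$. Hence
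$$R_{\mathbf A}(\mathbf X)\le\delta\max_h\Lambda_h,\qquad\text{where }\Lambda_h=\sum_{j\in\mathcal R}\alpha_{jh}. \tag{EC.12}$$

**Step 2: Proof of (a).** Let $k$ be prime and $L=0$. The sources are the points of $\mathbb F_k^2$, the hubs are the $k^2$ nonvertical lines, and $\mathcal R$ is one of these lines chosen uniformly. The right side of (EC.11) equals 1.

Distinct lines share at most one point, so $\Lambda_h\le1$ for $h\ne\mathcal R$. Moreover,
$$\mathsf E\Lambda_{\mathcal R}=k^{-2}\sum_{j,h}\alpha_{jh}=1.$$
Markov's inequality and (EC.12) give $p^*\le\delta$. The construction uses $2k^2+1$ banks, so Bertrand's postulate allows $k=\Omega(\sqrt n)$.

**Step 3: Proof of (b).** Take $k^3$ sources and one hub for every $k$-element subset. With $L=\lceil3k\log_2k\rceil$, each source's tree can be binary, so no bank has more than two creditors. The construction uses $e^{O(k\ln k)}$ banks, which allows $k=\Omega(\ln n/\ln\ln n)$.

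Let $\delta=1/3$, and include each source in $\mathcal R$ independently with probability $2/k^2$. Chebyshev's inequality gives $\mathsf P(|\mathcal R|\ge k)\ge1-2/k$. So the right side of (EC.11) tends to 1.

For fixed $\mathbf A$, the means $m_h=\mathsf E\Lambda_h$ satisfy $m_h\le2/k$ and $\sum_hm_h=2k$. The Chernoff bound for independent summands in $[0,1]$ gives $\mathsf P(\Lambda_h\ge3)\le(em_h/3)^3\le m_h^3$. By (EC.12),
$$\mathsf P(\mathbf X\in\mathsf D_{\mathbf A})\le\sum_hm_h^3\le8/k.$$

**Step 4: Proof of (c).** Start from the system in Step 2. For each line $h$, add a *trigger* bank that is known to borrow equally from the $k$ points of $h$, and give it $\pi_jw_j=1$. Only triggers receive shocks. Each independently receives $\delta k/\pi_j$ with probability $3/k^2$, where $\delta=1/18$.

Some trigger is shocked with probability at least $1-e^{-3}>0.95$. In that case, let its $k$ sources owe the hub of its line as much as the floor allows. Take $\boldsymbol\zeta=\boldsymbol\pi$ on this hub and the target, $\boldsymbol\zeta=(1-1/n)\boldsymbol\pi$ on these sources and the trigger, and zero elsewhere. This vector lies in $\mathsf Z_{\mathbf A}$ for that network, with $\boldsymbol\zeta^\top\mathbf w\le4$ and $\boldsymbol\zeta^\top\mathbf X\ge\delta k/2$. Thus $\bar p(\delta k/9)\ge0.95$.

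For fixed $\mathbf A$, the argument for (EC.12) gives
$$R_{\mathbf A}(\mathbf X)\le\delta\sum_{h\text{ shocked}}\max_{h'}\sum_{j\in h}\alpha_{jh'}\le\delta\sum_{h\text{ shocked}}\Big(1+\sum_{j\in h}\alpha_{jh}\Big).$$
The last expression has mean $6\delta=1/3$, so $p^*\le1/3$ by Markov's inequality. The construction uses $3k^2+1$ banks, so again $k=\Omega(\sqrt n)$. □
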